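\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\Fit}{\textnormal{\textsc{Fit}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\poly}{poly}
\title{Tight Bounds for Differentially Private Query Release\\ with Relative Error}
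\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For every family of $K$ linear queries with values in $[0,1]$ on a
universe of size $N$, we release an $(\eps,\delta)$-differentially
private synthetic histogram that answers all queries with relative error
$\gamma$ and additive error
\[
 O\Bigl(\frac{\log K}{\eps\gamma}
 \sqrt{\log N\cdot\min\{\log N,\log(\eps/\delta)\}}\Bigr).
\]
The bound is independent of the dataset size, includes $\delta=0$, and
is optimal up to a constant factor. The running time is polynomial in
$N$ and $K$. Under pure privacy, the earlier bound of Ghazi et al.\ grows
as the square root of the dataset size. We show that graph cuts are a
hardest family. In particular, for $n^{-O(1)}\le\delta\le\eps/\log n$,
the optimal additive error for the cuts of an $n$-vertex graph is
$\Theta\bigl(n\sqrt{\log n\log(\eps/\delta)}/(\eps\gamma)\bigr)$, and we
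attain it in time polynomial in $n$. This is the geometric mean of the
upper and lower bounds of Liu and Meng. Our algorithm is a
continuous-time multiplicative-weights process in which every element of
the universe receives updates of total size $O(\gamma^{-2}\log N)$. It
becomes purely private after an input perturbation that is zero with
high probability.
\end{abstract}

\section{Introduction}\label{sec:intro}
A synthetic dataset is useful when counts computed from it agree with
counts in the confidential data. Differential privacy~\cite{DMNS06}
limits how close this agreement can be. When there are many queries, a
uniform additive guarantee must grow with the dataset, and it then says
nothing about small subpopulations. Allowing each count a small relative
error removes this obstacle. We ask how much additive error must remain.

A dataset is a histogram $x\in\R_{\ge0}^N$ on a public universe $[N]$,
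and $x,x'$ are adjacent when $\norm{x-x'}_1\le1$. We assume no bound on
the mass $m=\norm{x}_1$. Given a family $\cQ\subseteq[0,1]^N$ of $K$
queries, the goal is to release $y\in\R_{\ge0}^N$ such that
\begin{equation}\label{eq:goal}
 |\ip{q}{y}-\ip{q}{x}|\le\gamma\ip{q}{x}+B
 \qquad\text{for all }q\in\cQ.
\end{equation}
Cut release is the case in which $x$ lists the edge weights of an
$n$-vertex graph and $\cQ$ consists of the incidence vectors of cuts, so
that $N=\binom n2$ and $K=2^{n-1}$.

For $\gamma=0$, this is the classical query release
problem~\cite{BLR13}. Private multiplicative weights~\cite{HR10,HLM12}
has error of order $\sqrt m$ under approximate privacy, and
Fitzsimons~\cite{Fit26} obtained the corresponding rate under pure
privacy by an information-theoretic mechanism, answering a question of
Nikolov and Ullman~\cite{NU21}. For $\gamma>0$, the PREM framework of
Ghazi et al.~\cite{PREM25} has polylogarithmic additive error under
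approximate privacy. Its pure variant retains the factor $\sqrt m$, and
the optimal pure bound is left open there. Table~\ref{tab:prior} lists
these guarantees.

For cuts, a sequence of polynomial-time
algorithms~\cite{EKKL20,ACD25,FLP26,EKK26} led to the bound
$\Theta(n\log n/(\eps\gamma))$ of Liu and Meng~\cite{LM26} at
inverse-polynomial $\delta$. Their work raises two questions. First,
they remove the extra logarithms of the PREM approach by decomposing the
graph according to vertex degrees. Does a single logarithm suffice for
families with no such structure? Second, when $\delta=n^{-o(1)}$, their
upper bound contains $\log n$ and their lower bound contains only
$\log(\eps/\delta)$. Which of the two is the true cost? We show that one
logarithm suffices for every family, even under pure privacy, and that
the true cost for cuts is the geometric mean of the two.

\begin{table}[t]
\centering\small
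\begin{tabular}{@{}llll@{}}
\toprule
Result & Queries & Privacy & Additive error $B$\\
\midrule
\cite{PREM25} & arbitrary & approximate
 & $\widetilde O\bigl((\log m\log(1/\delta))^{3/2}\sqrt{\log N}\log K\bigr)$\\
\cite{PREM25} & arbitrary & pure
 & $\widetilde O\bigl(\sqrt{m\log N\log K}\bigr)$\\
Theorems~\ref{thm:main} and~\ref{thm:lower} & arbitrary & approximate
 & $\Theta\bigl(\sqrt{\log N\log(1/\delta)}\,\log K\bigr)$\\
Theorems~\ref{thm:main} and~\ref{thm:lower} & arbitrary & pure
 & $\Theta(\log N\log K)$\\
\midrule
\cite{EKK26} & cuts & approximate & $O(n\log^7n)$ and $\Omega(n)$\\
\cite{LM26} & cuts & approximate & $O(n\log n)$ and $\Omega(n\log(1/\delta))$\\
Theorems~\ref{thm:cuts} and~\ref{thm:lower} & cuts & approximate
 & $\Theta\bigl(n\sqrt{\log n\log(1/\delta)}\bigr)$\\
\bottomrule
\end{tabular}
\caption{Bounds for small constant $\eps$, $\gamma$, and failure
probability. The approximate rows take $N^{-O(1)}\le\delta\le\eps/\log N$.
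The lower bounds assume the ranges in Theorem~\ref{thm:lower}. All
listed cut algorithms run in time polynomial in $n$.}
\label{tab:prior}
\end{table}

\subsection{Our results}
We use the convention $\log(\eps/\delta)=+\infty$ at $\delta=0$. Running
times refer to the real-arithmetic model of Appendix~\ref{sec:impl}.

\begin{theorem}[Query release]\label{thm:main}
Let $N\ge2$, $0<\gamma,\beta\le1/4$, $0<\eps\le1$, and
$0\le\delta\le\eps/10$. Put
\begin{equation}\label{eq:sigma}
 \ell\coloneqq\log\frac N\beta,\qquad
 \sigma\coloneqq\frac1\eps\sqrt{\ell\cdot\min\{\ell,\log(\eps/\delta)\}}.
\end{equation}
For every family of $K$ queries in $[0,1]^N$, there is an
$(\eps,\delta)$-differentially private algorithm whose output on any
histogram satisfies~\eqref{eq:goal}, with probability at least
$1-\beta$, for
\[
 B=O\Bigl(\frac\sigma\gamma\log\frac K\beta\Bigr).
\]
The constant is absolute. The expected running time is polynomial in
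$N$, $K$, $1/\gamma$, and $1/\beta$.
\end{theorem}

Thus the bound $O(n\log n/(\eps\gamma))$ holds under pure privacy for
any $2^{O(n)}$ queries on a universe of size $\poly(n)$. Examples
include directed cuts, cuts of bounded-rank hypergraphs, and the values
of all assignments to a Boolean constraint satisfaction problem of
bounded arity. If a bound $m$ on the mass is public, optimizing $\gamma$
gives purely additive error $O(\sqrt{m\log N\log K/\eps})$ at $\delta=0$
and constant $\beta$. This is the rate of~\cite{Fit26}, now attained in
time polynomial in $N$, $K$, and $m$.

For cuts, Theorem~\ref{thm:main} takes time exponential in $n$. Under
approximate privacy, a semidefinite oracle removes this cost without
changing the order of the error.

\begin{theorem}[Cut release]\label{thm:cuts}
Fix $c\ge1$. Let $n\ge3$, and let $\gamma,\beta,\eps,\delta$ be as in
Theorem~\ref{thm:main} and at least $n^{-c}$. There is a polynomial-time
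$(\eps,\delta)$-differentially private algorithm that maps any
nonnegatively weighted graph on $[n]$ to another such graph
satisfying~\eqref{eq:goal} for all cuts, with probability at least
$1-\beta$, for
\[
 B=O_c\Bigl(\frac{n\sqrt{\log n\,\log(\eps/\delta)}}{\eps\gamma}\Bigr).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\gamma\le1/50$ and $0<\eps\le1$. Consider
$(\eps,\delta)$-differentially private mechanisms that
satisfy~\eqref{eq:goal} on every input with probability at least $24/25$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Fix $\kappa\in(0,1/2)$. If $n$ is sufficiently large,
$\gamma\ge n^{-1/2+\kappa}$, and $0\le\delta\le\eps/\log n$, then the
cuts of $n$-vertex graphs require
\[
 B=\Omega_\kappa\Bigl(\frac n{\eps\gamma}
 \sqrt{\log n\cdot\min\{\log n,\log(\eps/\delta)\}}\Bigr).
\]
\item If $N$ is sufficiently large, $K\ge(\gamma^{-1}\log N)^8$,
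$\log K\le\gamma^2\sqrt N$, and $0\le\delta\le\eps/\log N$, then some
family of at most $K$ queries in $\{0,1\}^N$ requires
\[
 B=\Omega\Bigl(\frac{\log K}{\eps\gamma}
 \sqrt{\log N\cdot\min\{\log N,\log(\eps/\delta)\}}\Bigr).
\]
\end{enumerate}
\end{theorem}

Part~(b) is the relative-error form of known additive lower
bounds~\cite{Har11,BUV14,SU16,LT25}; see also~\cite{PREM25}. We include
it because the construction for part~(a) proves it as well.

\subsection{Technical overview}\label{sec:overview}
We multiply the data by $\eta=\Theta(\gamma/\sigma)$, release its heavy
coordinates directly, and add $1/N$ to every coordinate. This leaves a
vector $b\in[1/N,2]^N$ of sensitivity $\eta$, which we must fit with
additive error $O(\log K)$.

\paragraph{The bottleneck in private multiplicative weights.}
The standard algorithm selects a query on which a public candidate $h$
is inaccurate and updates $h$ with step size $a=\Theta(\gamma)$. An
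element $e$ of the universe loses privacy mainly when the selected query
contains it. The relative-entropy potential shows that a typical record
lies in $O(a^{-2}\log N)$ selected queries, which is just what we can
afford. But privacy must hold for every element, and some elements may
lie in all selected queries. We need the same bound in the worst case.

\paragraph{Prices.}
We write the candidate as a ratio $h=\rho/\pi$ of positive vectors and
call $\pi_e$ the price of $e$. An update moves $\pi_e$ and $\rho_e$ in
opposite directions and raises their product by a factor
$1+\Omega(a^2)$. Our potential is
\[
 \Psi=\sum_e(\pi_eb_e+\rho_e).
\]
Since $b_e\ge1/N$, a bound $\Psi\le\poly(N)$ limits every element to
$O(a^{-2}\log N)$ updates. The difficulty is that an update lowers
$\Psi$ only if the query is violated after weighting the elements by
their prices. The guarantee we want is unweighted.

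\paragraph{A random level.}
Let $r$ be the residual, so that $\ip qr$ is the violation of $q$. For a
level $u\ge0$, mask the residual by $\omega_u=(1-u\pi)_+$. The mask is
one at $u=0$ and zero for large $u$. Its derivative is $-\pi_e$ on the
elements it retains. We let each pair $(u,q)$ occur in continuous time
at rate $K^{-1}\exp\ip{q}{\omega_u\odot r}$, and we update only the
retained elements. The expected change of $\Psi$ is then at most $a$
times the $u$-derivative of this rate. Integration over $u$ leaves only
the boundary terms
\[
 a\Bigl(1-\frac1K\sum_qe^{\ip qr}\Bigr),
\]
in which the prices no longer appear. This one inequality shows both
that $\Psi$ grows slowly and that the time average of $h$ has violation
$O(\log K)$ on every query (Lemma~\ref{lem:accuracy}).

\paragraph{Privacy accounting.}
A change of the data alters the log-rate of an event by $O(\eta)$, and
only if the event updates a changed element. Each element takes part in
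$T=O(a^{-2}\log N)$ events. The privacy loss therefore has moments like
those of a Gaussian with variance $O(\eta^2T)$
(Lemma~\ref{lem:moments}), which gives the approximate bound.

\paragraph{Pure privacy from a rare perturbation.}
For $\delta=0$, we first add discrete Laplace noise on a lattice of
spacing $a$. The noise is so concentrated that all its coordinates
vanish with high probability. It nevertheless hides shifts by lattice
vectors. An arbitrary shift $d$ can be rounded to a random lattice
vector while lowering the expected log-likelihood of any transcript by
at most $aT\norm{d}_1$. The two facts bound the privacy loss by
$O(aT\eta)$, whereas basic composition would give $O(T\eta)$
(Lemma~\ref{lem:pure}).

\paragraph{Cuts in polynomial time.}
For cuts, we replace the sum over queries by a semidefinite program with
a log-determinant regularizer and use Gaussian samples as queries. By
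itself, this relaxation loses a logarithm on dense graphs. The loss
disappears when the regularizer is centered at a public graph that is
already roughly accurate. We obtain such graphs from earlier runs with
geometrically smaller $\eta$, whose privacy costs form a geometric
series.

\paragraph{The lower bound.}
We place about $\gamma^{-2}$ disjoint hypercubes of dimension
$D=\Theta(\log n)$ on one side of a bipartite graph. Cuts along
coordinate directions reveal the mean neighbor of each opposite vertex
in each hypercube. Fingerprinting shows that estimating such a mean
privately requires edge weight
$\Omega(\sqrt{D\min\{D,\log(\eps/\delta)\}}/\eps)$.

\subsection{Comparison with PREM and with Liu and Meng}
PREM~\cite{PREM25} and its adaptation to cuts~\cite{EKK26} release a
constant fraction of the remaining mass in each of logarithmically many
rounds. Both the errors and the privacy costs of these rounds
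accumulate. Liu and Meng~\cite{LM26} avoid the accumulation through
degree layers, which have no evident counterpart for arbitrary queries.
Our level sets act as layers that move with the prices. All levels feed
a single exponential potential, so the term $\log K$ is paid once.

Several ingredients come from earlier work. The heavy-coordinate step is
taken from~\cite{EKK26,LM26}. The log-determinant sampler is due
to~\cite{EKKL20}, its edge-local stability to~\cite{EKK26}, and our
R\'enyi calculation for it follows~\cite{LM26}. Charging a record only
for the steps that involve it appears
in~\cite{GLM10,KMS21,FZ21,CL23}. Our potential combines the square-root
regularizer of~\cite{AB09} with exponential load prices as
in~\cite{AAF97}. Fitzsimons~\cite{Fit26} applies Maurey's sampling
argument to the likelihood of a multiplicative-weights transcript in
order to bound a likelihood envelope. Lemma~\ref{lem:pure} uses that
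idea in a one-sided form and shows that an explicit mixture is already
private, so no envelope has to be sampled.

\paragraph{Organization.}
After the preliminaries in Section~\ref{sec:prelim}, we state the
mechanisms in Section~\ref{sec:algorithm} and prove
Theorems~\ref{thm:main} and~\ref{thm:cuts} in
Section~\ref{sec:analysis}. Section~\ref{sec:lower} proves
Theorem~\ref{thm:lower}, and Appendix~\ref{sec:impl} bounds the running
times.

\section{Preliminaries}\label{sec:prelim}
Logarithms have base $e$, and $C$ denotes an absolute constant that may
vary between occurrences. The product $\odot$, ratios, absolute values,
and positive parts of vectors act on each coordinate.

\paragraph{Fractional cuts.}
For a symmetric $n\times n$ matrix $X$, let
$q_{ij}(X)=(X_{ii}+X_{jj}-2X_{ij})/4$. A correlation matrix is a
positive semidefinite matrix with unit diagonal. For such $X$, we call
$q(X)\in[0,1]^{\binom n2}$ a fractional cut. Taking $X=ss^\top$ with
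$s\in\{\pm1\}^n$ gives the ordinary cuts.

\paragraph{Differential privacy.}
Let $P,P'$ be the output laws of a mechanism on an ordered pair of
adjacent inputs. The mechanism is $(\eps,\delta)$-differentially private
if $P(A)\le e^\eps P'(A)+\delta$ for all such pairs and all events $A$.
For inputs at distance at most an integer $W$, this implies
$P(A)\le e^{\eps W}(P'(A)+\delta/\eps)$.

With $L=dP/dP'$, the R\'enyi divergence is defined by
$\E_PL^{s}=\exp(sD_{s+1}(P\Vert P'))$. Bounds on $\log\E_PL^s$ that hold
for every history add under adaptive composition~\cite{Mir17}. Since
$(1-e^{-t})_+\le e^{st}/s$, we also have
\begin{equation}\label{eq:conversion}
 P(A)-e^\eps P'(A)\le\E_P(1-e^\eps/L)_+\le s^{-1}e^{-s\eps}\,\E_PL^s.
\end{equation}

\paragraph{Jump processes.}
Suppose that events with marks $z$ occur at intensity $\lambda_t(z)$,
which is determined by the earlier events and has bounded total mass.
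The process stops at a fixed time or at an earlier event. Its
transcript, the list of times $t_i$ and marks $z_i$, has density
\begin{equation}\label{eq:density}
 \prod_i\lambda_{t_i}(z_i)\cdot
 \exp\Bigl(-\int_0^{\tau}\!\!\int\lambda_t(z)\,dz\,dt\Bigr),
\end{equation}
where $\tau$ is the stopping time~\cite[Chapter~7]{DV03}. The drift of a
quantity is its time derivative between events plus the integral of its
jump against $\lambda_t$. By Dynkin's formula, its expected change is
the expected time integral of its drift.

\section{The algorithm}\label{sec:algorithm}
Both upper bounds use one fitting procedure, run with different oracles.
With $\ell$ and $\sigma$ as in~\eqref{eq:sigma}, a sufficiently large
absolute constant $C_0$, and a failure parameter $\zeta\le1/4$ specified
in Section~\ref{sec:mechanisms}, set
\begin{equation}\label{eq:parameters}
 a\coloneqq\frac\gamma{100},\qquad
 \eta\coloneqq\frac\gamma{C_0\sigma},\qquad
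 H\coloneqq\frac{10N^2}\zeta,\qquad
 T\coloneqq\frac{3\log H}{a^2},\qquad
 t_*\coloneqq\frac Na.
\end{equation}
Here $H$ caps the prices and $t_*$ is the time horizon. Our choices of
$\zeta$ will give $\log H=O(\ell)$.

\subsection{Sampling oracles}\label{sec:oracles}
A \emph{sampling oracle} consists of a differentiable convex function
$F:\R^N\to\R$ with $F(0)=0$ and mutually absolutely continuous laws
$(P_r)_{r\in\R^N}$ on $\R_{\ge0}^N$, subject to two conditions.
\begin{enumerate}[label=(O\arabic*)]
\item\label{o:mean} If $g\sim P_r$, then $\E g=\nabla F(r)\in[0,1]^N$,
and every $e$ satisfies $\E g_e^2\le3\,\E g_e$ and
$\E\min\{g_e,1\}\ge\frac12\E g_e$.
\item\label{o:stable} If $\alpha\ge2$, $\alpha\norm{d}_1\le1/4$, and
$M=\ip{|d|}{\nabla F(r)}$, then
\[
 |F(r+d)-F(r)|\le2M,\qquad
 D_\alpha(P_r\Vert P_{r+d})\le2\alpha\norm{d}_1M.
\]
\end{enumerate}
For an explicit family $\cQ$, we use the exponential oracle
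\begin{equation}\label{eq:exp-oracle}
 F(r)\coloneqq\log\Bigl(\frac1K\sum_{q\in\cQ}e^{\ip qr}\Bigr),\qquad
 P_r(q)\propto e^{\ip qr}.
\end{equation}
For cuts, let $\Phi(r)$ be the maximum of $\ip r{q(X)}+\log\det X$ over
positive definite correlation matrices, and let $X(r)$ be the maximizer.
The log-determinant oracle centered at a public graph $w\ge0$ is
\begin{equation}\label{eq:logdet-oracle}
 F(r)\coloneqq\Phi(r-w)-\Phi(-w),\qquad
 P_r\coloneqq\text{the law of }q(zz^\top)\text{ for }z\sim N(0,X(r-w)).
\end{equation}

\subsection{Fitting a histogram}\label{sec:fit}
The procedure takes a pair $v=(v_+,v_-)\in\R^{2N}$. It maintains
positive vectors $\pi,\rho$, which determine the candidate, the
residuals, and the masks
\begin{equation}\label{eq:state}
 h\coloneqq\rho/\pi,\qquad
 r_\theta\coloneqq v_\theta-(\theta+4a)h,\qquad
 \omega_u\coloneqq(\one-u\pi)_+,
\end{equation}
for signs $\theta\in\{\pm1\}$ and levels $u\in[0,H]$. To fit a histogram
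$b$, we use the input $v(b)$ given by $v_\theta=(\theta-4a)b$. Then
\[
 r_\theta=\theta(b-h)-4a(b+h).
\]
Other values of $v$ arise only from the perturbation used for pure
privacy. An element $e$ is \emph{active} at level $u$ if $u\pi_e<1$.

\begin{algorithm}[htbp]
\caption{$\Fit(v)$}\label{alg:fit}
\begin{algorithmic}[1]
\Require Private $v\in\R^{2N}$; public oracle $(F,P)$ and parameters $a,H,t_*$
\Ensure A nonnegative histogram
\State Start at time $0$ with $\pi=\rho=\one$
\State Let events $(\theta,u)\in\{\pm1\}\times[0,H]$ occur at intensity
 $\exp F(\omega_u\odot r_\theta)$, using the current state
\For{each event $(\theta,u)$ before time $t_*$}
 \State Draw $g\sim P_{\omega_u\odot r_\theta}$
 \For{each element $e$ active at level $u$}
  \State $\pi_e\gets\pi_e\bigl(1-\theta ag_e+a^2(g_e+g_e^2)\bigr)$
  \State $\rho_e\gets\rho_e\bigl(1+\theta ag_e+a^2(g_e+g_e^2)\bigr)$
 \EndFor
 \If{some coordinate of $\pi$ or $\rho$ exceeds $H$}
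  \State \Return $0$ \Comment{abort}
 \EndIf
\EndFor
\State \Return the time average $\bar h$ of $h$ over $[0,t_*]$
\end{algorithmic}
\end{algorithm}

The transcript lists the time, $\theta$, $u$, and $g$ of each event. It
determines the trajectory of $(\pi,\rho)$ and the output. The
\emph{usage} of $e$ is the sum of $\min\{g_e,1\}$ over the events at
which $e$ is active.

\begin{lemma}[Usage bound]\label{lem:usage}
For every input and every transcript, each element has usage at most
$T$. Until the procedure stops, $\pi,\rho\in[1/H,H]^N$, and hence
$\omega_H=0$.
\end{lemma}
\begin{proof}
Both update factors are positive, because $1-t+t^2>0$ for all $t$. Their
product is
\[
 \bigl(1+a^2(g_e+g_e^2)\bigr)^2-a^2g_e^2\ge1+2a^2g_e
 \ge\exp(a^2\min\{g_e,1\}).
\]
Thus $\pi_e\rho_e\ge1$ throughout, and the upper bounds $H$ imply the
lower bounds $1/H$. Before the last event, $\pi_e\rho_e\le H^2$, so the
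final usage is at most $1+2a^{-2}\log H\le T$.
\end{proof}

In particular, for fixed $v$ the total intensity is bounded, so the
process is well defined.

\subsection{The full mechanisms}\label{sec:mechanisms}
Put $\Lambda=\log(\eps/\delta)$. We speak of the \emph{pure case} when
$\Lambda>\ell$ and of the \emph{approximate case} otherwise. Let
$\hat x_e=\min\{x_e,1/\eta\}$. Both mechanisms first release
\[
 Y\coloneqq(x-\hat x+\xi-t_{\mathrm h}\one)_+.
\]
The coordinates of $\xi$ are independent. They are Laplace with scale
$2/\eps$ in the pure case and centered Gaussian with variance
$8\Lambda/\eps^2$ in the approximate case. In both cases we can choose
$t_{\mathrm h}=O(\sigma)$ so that $\norm{\xi}_\infty\le t_{\mathrm h}$
with probability at least $1-\beta/4$. On this event, $Y_e=0$ if
$x_e\le1/\eta$, and $Y_e$ is always within $2t_{\mathrm h}$ of
$x_e-\hat x_e$. For large $C_0$, it follows that
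\begin{equation}\label{eq:heavy}
 |Y+\hat x-x|\le2t_{\mathrm h}\eta\,x\le(\gamma/2)\,x.
\end{equation}

\paragraph{Explicit families.}
Set $\zeta=\beta/4$ and $b=\eta\hat x+\one/N$. In the approximate case,
put $V=0$. In the pure case, draw $V$ from the lattice $a\Z^{2N}$ with
probabilities
\begin{equation}\label{eq:lattice}
 \mu(V)\propto\exp(-aT\norm{V}_1).
\end{equation}
Return $y=Y+\Fit(v(b)+V)/\eta$, using the oracle~\eqref{eq:exp-oracle}.

\paragraph{Cuts.}
Decrease $\beta$ to $n^{-c}$, which puts us in the approximate case. Set
$I=\lceil\log_2n\rceil$, $\zeta=\beta/(4(I+1))$, $\eta_i=2^{-i}\eta$,
and $y_{I+1}=0$. For $i=I,\ldots,0$, compute
\[
 y_i\coloneqq\Fit\bigl(v(\eta_i\hat x+\one/N)\bigr)/\eta_i,
\]
using the oracle~\eqref{eq:logdet-oracle} centered at
$w=a\eta_iy_{i+1}$. Return $y=Y+y_0$.

\section{Analysis}\label{sec:analysis}
Section~\ref{sec:oracle-analysis} verifies the oracle conditions.
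Sections~\ref{sec:accuracy} and~\ref{sec:privacy} treat accuracy and
privacy, and Section~\ref{sec:upper} derives the two upper bounds.

\subsection{The two oracles}\label{sec:oracle-analysis}

\begin{lemma}[Oracle conditions]\label{lem:oracles}
Both~\eqref{eq:exp-oracle} and~\eqref{eq:logdet-oracle} are sampling
oracles.
\end{lemma}
\begin{proof}
For the exponential oracle, \ref{o:mean} holds because $g\in[0,1]^N$.
Let $S=\ip qd$ for $q\sim P_r$. Then $|S|\le\norm{d}_1$, $\E|S|\le M$,
and $\E S^2\le\norm{d}_1M$. Whenever $|t|\norm{d}_1\le1$,
\[
 t\,\E S\le\log\E e^{tS}\le t\,\E S+t^2\,\E S^2.
\]
Condition~\ref{o:stable} now follows from the identities
$F(r+d)-F(r)=\log\E e^S$ and
\[
 (\alpha-1)D_\alpha(P_r\Vert P_{r+d})
 =(\alpha-1)\log\E e^S+\log\E e^{-(\alpha-1)S}.
\]

For the log-determinant oracle, the objective is strictly concave and
tends to $-\infty$ at singular matrices. Its maximizer is therefore
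unique, and $\Phi$ is convex with gradient $q(X(r))$. Each $g_e$ has the
law of $q_eG^2$, where $q_e\in[0,1]$ and $G$ is standard normal. Since
$\E G^4=3$ and $\E\min\{G^2,1\}>0.51$, condition~\ref{o:mean} holds.

Stationarity of $X=X(r)$ says that, for every correlation matrix $X'$,
\begin{equation}\label{eq:stationary}
 \ip r{q(X'-X)}+\tr\bigl(X^{-1}(X'-X)\bigr)=0.
\end{equation}
Now take $X=X(r-w)$, $X'=X(r+d-w)$, and $Z=X^{-1/2}(X'-X)X'^{-1/2}$.
Factoring $X'-X$ through $Z$ gives
$|q_e(X'-X)|\le\norm{Z}_F\sqrt{q_e(X)q_e(X')}$. The two stationarity
conditions therefore yield
\[
 \norm{Z}_F^2=\ip d{q(X'-X)}\le\norm{Z}_F\sum_e|d_e|\sqrt{q_e(X)}.
\]
By Cauchy--Schwarz, $\norm{Z}_F^2\le\norm{d}_1M\le\norm{d}_1^2$.
Convexity places $F(r+d)-F(r)$ between $\ip d{q(X)}$ and
$\ip d{q(X)}+\norm{Z}_F^2$, which proves the first bound
in~\ref{o:stable}.

For the second, let $1+t_i$ be the eigenvalues of $X^{-1/2}X'X^{-1/2}$.
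They satisfy $\sum_it_i^2/(1+t_i)=\norm{Z}_F^2\le(4\alpha)^{-2}$. Hence
$\sum_it_i^2\le2\norm{Z}_F^2$ and $\alpha|t_i|\le1/2$. Using
$t-t^2\le\log(1+t)\le t$ for $|t|\le1/2$, we obtain
\[
 D_\alpha\bigl(N(0,X)\Vert N(0,X')\bigr)
 =\sum_i\frac{\alpha\log(1+t_i)-\log(1+\alpha t_i)}{2(\alpha-1)}
 \le\alpha\sum_it_i^2\le2\alpha\norm{d}_1M.
\]
Passing from $z$ to $g$ cannot increase the divergence.
\end{proof}

For the exponential oracle, $\ip qr\le F(r)+\log K$ for every $q\in\cQ$.
The next lemma is the substitute for cuts.

\begin{lemma}[Cut certificate]\label{lem:certificate}
Let $F$ be the log-determinant oracle centered at $w\ge0$, and put
$q^0=q(X(-w))$. For every $r$ and every fractional cut $q$,
\[
 \ip{q^0}w\le n,\qquad \ip{q^0}r\le F(r),\qquad
 \ip qr\le2F(r)-\ip{q^0}r+\ip qw+2n.
\]
\end{lemma}
\begin{proof}
Let $X_0=X(-w)$. Equation~\eqref{eq:stationary} with
$X'=\one\one^\top$ gives $\ip{q^0}w=n-\one^\top X_0^{-1}\one\le n$.
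Evaluating the objective of $\Phi(r-w)$ at $X_0$ gives the second bound.
For $q=q(X)$, evaluate it at $(X_0+X)/2\succeq X_0/2$ to get
\[
 F(r)\ge\tfrac12\ip{q^0+q}{r-w}+\ip{q^0}w-n\log2.
\]
The third bound follows because $\ip{q^0}w\ge0$.
\end{proof}

\subsection{Accuracy of a fit}\label{sec:accuracy}

\begin{lemma}[Accuracy of a fit]\label{lem:accuracy}
Fix a sampling oracle and $b\in[1/N,2]^N$. With probability at least
$1-\zeta$, the output $\bar h$ of $\Fit(v(b))$ satisfies, for both signs,
\[
 F(\bar r_\theta)\le\log(10/\zeta),\qquad\text{where}\quad
 \bar r_\theta\coloneqq\theta(b-\bar h)-4a(b+\bar h).
\]
\end{lemma}
\begin{proof}
Let $\Psi=\ip\pi b+\norm{\rho}_1$, which is initially at most $3N$.
Since $\rho_e=\pi_eh_e$, an event $(\theta,u,g)$ changes $\Psi$ by
\[
 \sum_{e\text{ active}}\pi_e
 \bigl[-\theta ag_e(b_e-h_e)+a^2(g_e+g_e^2)(b_e+h_e)\bigr].
\]
Put $f_\theta(u)=F(\omega_u\odot r_\theta)$. This function is continuous
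and piecewise continuously differentiable. The derivative of
$\omega_{u,e}$ is $-\pi_e$ when $e$ is active and zero when $u\pi_e>1$.
By~\ref{o:mean}, the expected change of $\Psi$ given $(\theta,u)$ is
thus at most
\[
 -a\sum_{e\text{ active}}\pi_e\,r_{\theta,e}\,
 \partial_eF(\omega_u\odot r_\theta)=af_\theta'(u)
\]
for all but finitely many $u$. The intensity at $(\theta,u)$ is
$e^{f_\theta(u)}$. Moreover, $f_\theta(0)=F(r_\theta)$, and
$f_\theta(H)=0$ by Lemma~\ref{lem:usage}. The drift of $\Psi$ is
therefore at most
\begin{equation}\label{eq:drift}
 a\sum_\theta\int_0^He^{f_\theta(u)}f_\theta'(u)\,du
 =a\sum_\theta\bigl(1-e^{F(r_\theta)}\bigr).
\end{equation}

Let $\tau\le t_*$ be the time at which the procedure stops. Before
$\tau$, the intensity and the expected absolute jump of $\Psi$ are
bounded. Dynkin's formula gives
\[
 \E\Psi_\tau+a\,\E\int_0^\tau\sum_\theta e^{F(r_\theta)}\,dt
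 \le3N+2at_*=5N.
\]
Both terms on the left are nonnegative. An abort forces
$\Psi_\tau\ge H/N$, so it has probability at most $5N^2/H=\zeta/2$. If
there is no abort, then $\tau=t_*$. Since $e^F$ is convex and $r_\theta$
is affine in $h$, the integral is then at least
$t_*\sum_\theta e^{F(\bar r_\theta)}$. By Markov's inequality, the
probability that there is no abort and
$\sum_\theta e^{F(\bar r_\theta)}>10/\zeta$ is at most $\zeta/2$.
\end{proof}

\subsection{Privacy of the mechanisms}\label{sec:privacy}
We prove privacy of the whole transcript, including the waiting times.
The moment bound charges the privacy loss to the usage of the changed
elements.

\begin{lemma}[Moments of the privacy loss]\label{lem:moments}
Fix a sampling oracle, and let $\norm{b-b'}_1\le\eta'$. Let $L$ be the
likelihood ratio between the transcripts of $\Fit(v(b))$ and
$\Fit(v(b'))$. For $1\le s\le1/(24\eta')$, its moment under the first
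law satisfies
\[
 \log\E L^s\le288\,s^2\eta'^2\,T.
\]
\end{lemma}
\begin{proof}
Put $\lambda_e=|b_e-b'_e|/\eta'$ and $k=288s^2\eta'^2\le1/2$. Charge an
event the amount
\[
 \chi\coloneqq\sum_{e\text{ active}}\lambda_e\min\{g_e,1\}\in[0,1].
\]
By Lemma~\ref{lem:usage}, the total charge $\Gamma_t$ up to time $t$ is
at most $T$. Let $L_t$ be the likelihood ratio up to time $t$. It
suffices to show that $L_t^se^{-k\Gamma_t}$ has nonpositive drift,
because a nonnegative local supermartingale starting at one has
expectation at most one.

Fix a history and a pair $(\theta,u)$. Let $r$ and $r+d$ be the oracle
arguments under $b$ and $b'$, and let $\phi=F(r)-F(r+d)$.
By~\eqref{eq:density}, this pair contributes to the drift the positive
factor $L_t^se^{-k\Gamma_t}e^{F(r)}$ times
\begin{equation}\label{eq:bracket}
 e^{s\phi}\,\E_{P_r}\Bigl[\Bigl(\frac{dP_r}{dP_{r+d}}\Bigr)^se^{-k\chi}\Bigr]
 -1-s(1-e^{-\phi}).
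\end{equation}
Let $\nu=\sum_{e\text{ active}}\lambda_e\,\partial_eF(r)\in[0,1]$. The
vector $d$ vanishes on inactive elements, and
$|d_e|\le2\eta'\lambda_e$. Conditions~\ref{o:mean} and~\ref{o:stable},
with $\alpha=2s+1\le3s$, give
\[
 \E\chi\ge\nu/2,\qquad|\phi|\le4\eta'\nu,\qquad
 D_{2s+1}(P_r\Vert P_{r+d})\le24s\eta'^2\nu.
\]
Since $2k\chi\le1$, we have
$\E e^{-2k\chi}\le1-k\,\E\chi\le e^{-k\nu/2}$. By Cauchy--Schwarz, the
first term of~\eqref{eq:bracket} is at most
\[
 \exp\bigl(s\phi+24s^2\eta'^2\nu-k\nu/4\bigr)
 =\exp\bigl(s\phi-48s^2\eta'^2\nu\bigr)\le\exp(s\phi-3s^2\phi^2).
\]
Finally, $s|\phi|\le1/6$, so $\log(1+t)\ge t-t^2$ at
$t=s\phi-s\phi^2$ gives
\[
 \exp(s\phi-3s^2\phi^2)\le1+s\phi-s\phi^2\le1+s(1-e^{-\phi}).
\]
Hence~\eqref{eq:bracket} is nonpositive.
\end{proof}

For pure privacy, we use the explicit form of the likelihood under the
exponential oracle.

\begin{lemma}[Pure privacy]\label{lem:pure}
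Let $p_v$ be the transcript density of $\Fit(v)$ with the exponential
oracle, and let $\widetilde p_v=\sum_V\mu(V)p_{v+V}$ with $\mu$ as
in~\eqref{eq:lattice}. For all $v,d\in\R^{2N}$ and every transcript,
\[
 \widetilde p_{v+d}\le\exp(3aT\norm{d}_1)\,\widetilde p_v.
\]
\end{lemma}
\begin{proof}
Fix a transcript. It fixes the stopping time and all masks and
candidates. The mark $(\theta,u,q)$ has intensity
$K^{-1}\exp\ip{q\odot\omega_u}{v_\theta-(\theta+4a)h}$,
so~\eqref{eq:density} takes the form
\begin{equation}\label{eq:likelihood}
 \log p_v=A_0+\ip Av-\int e^{\ip fv}\,\nu(df).
\end{equation}
Here $A_0$, $A$, and the finite measure $\nu$ on $[0,1]^{2N}$ do not
depend on $v$. The coordinate $A_{\theta,e}$ is the sum of
$q_e\omega_{u,e}$ over the events with sign $\theta$. By
Lemma~\ref{lem:usage}, it lies in $[0,T]$.

We round $d$ to a random $R\in a\Z^{2N}$ with a small downward bias.
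Independently for each coordinate, let
\[
 R_j\coloneqq
 \begin{cases}
 a\Poi\bigl((1-a)d_j/a\bigr),&d_j\ge0,\\
 -a\Poi\bigl((1+a)|d_j|/a\bigr),&d_j<0.
 \end{cases}
\]
Then $\E R=d-a|d|$ and $\E\norm{R}_1\le2\norm{d}_1$. For $t\in[0,1]$, we
have $(1-a)(e^{at}-1)\le at$ and $(1+a)(1-e^{-at})\ge at$. The Poisson
moment generating function therefore gives
$\E e^{\ip fR}\le e^{\ip fd}$ for every $f\in[0,1]^{2N}$. Substituting
in~\eqref{eq:likelihood}, we find that every lattice point $V$ satisfies
\[
 \log p_{v+d+V}\le\E\log p_{v+R+V}+aT\norm{d}_1.
\]
The triangle inequality also gives
$\log\mu(V)\le\E\log\mu(V+R)+2aT\norm{d}_1$. Adding the two bounds and
applying Jensen's inequality,
\[
 \mu(V)\,p_{v+d+V}\le e^{3aT\norm{d}_1}\,
 \E\bigl[\mu(V+R)\,p_{v+V+R}\bigr].
\]
Now sum over $V$. For each value of $R$, the map $V\mapsto V+R$ permutes
the lattice, so the expectations sum to $\widetilde p_v$.
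\end{proof}

\begin{proposition}[Privacy of the mechanisms]\label{prop:privacy}
The mechanisms of Section~\ref{sec:mechanisms} are
$(\eps,0)$-differentially private in the pure case and
$(\eps,\delta/4)$-differentially private in the approximate case.
\end{proposition}
\begin{proof}
Both $\hat x$ and $x-\hat x$ have $\ell_1$ sensitivity one. In the pure
case, releasing $Y$ costs $\eps/2$. The vector $v(b)$ has sensitivity
$2\eta$, so by Lemma~\ref{lem:pure} the fit costs
$6aT\eta\le C\ell/(C_0\sigma)=C\eps/C_0$. This is at most $\eps/2$ for
large $C_0$.

In the approximate case, take $s=2\Lambda/\eps\ge1$. The Gaussian
release contributes $s(s+1)\eps^2/(16\Lambda)\le\Lambda/2$ to the log
moment. Since $\Lambda\le\ell$, we have $s\eta\le2\gamma/C_0\le1/24$,
and Lemma~\ref{lem:moments} applies to every fit. For cuts, the center
of each oracle is fixed by the preceding outputs, and
$\sum_i\eta_i^2\le2\eta^2$. In either mechanism, the fits thus
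contribute at most
\[
 576\,s^2\eta^2T\le C\Lambda/C_0^2\le\Lambda/2.
\]
By~\eqref{eq:conversion}, the additive privacy parameter is at most
$s^{-1}e^{-\Lambda}=\delta/(2\Lambda)\le\delta/4$.
\end{proof}

\subsection{Proof of the upper bounds}\label{sec:upper}
We twice use the following rearrangement. If $\alpha\le1/2$ and
$|\ip q{b-\bar h}|\le\alpha\ip q{b+\bar h}+E$, then
\begin{equation}\label{eq:rearrange}
 |\ip q{b-\bar h}|\le4\alpha\ip qb+2E.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:privacy} gives privacy, and
Appendix~\ref{sec:impl} gives the running time. In the pure case, a
coordinate of $V$ is nonzero with probability at most
$2e^{-a^2T}=2H^{-3}$, so $V=0$ except with probability $\beta/4$. Given
$V=0$, Lemma~\ref{lem:accuracy} shows that, except with probability
$\beta/4$,
\[
 |\ip q{b-\bar h}|\le4a\ip q{b+\bar h}+\log(40K/\beta)
 \qquad\text{for all }q\in\cQ.
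\]
The padding $\one/N$ changes a query by at most one.
By~\eqref{eq:rearrange},
\[
 |\ip q{\hat x-\bar h/\eta}|\le16a\ip q{\hat x}
 +\frac{2\log(40K/\beta)+2}\eta.
\]
Since $16a\le\gamma/2$ and $\hat x\le x$, adding~\eqref{eq:heavy}
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
Privacy and running time are again covered by
Proposition~\ref{prop:privacy} and Appendix~\ref{sec:impl}. Put
$E=\log(10/\zeta)$ and $n'=n+E=O_c(n)$. Except with probability
$\beta/4$, the conclusion of Lemma~\ref{lem:accuracy} holds in all
passes. On this event, we show by downward induction on $i$ that every
fractional cut $q$ satisfies
\begin{equation}\label{eq:invariant}
 |\ip q{y_i-\hat x}|\le\frac\gamma2\ip q{\hat x}+\frac{350\,n'}{\eta_i}.
\end{equation}
For $i=I+1$, this follows from $\ip q{\hat x}\le N/\eta$ and $2^I\ge n$.

In pass $i$, write $b=\eta_i\hat x+\one/N$ and $w=a\eta_iy_{i+1}$.
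Multiply the induction hypothesis by $a\eta_i$. Since $350a\le1$, every
fractional cut satisfies
\begin{equation}\label{eq:center}
 \ip qw\le2a\ip qb+2n',\qquad a\ip qb\le2\ip qw+5n'.
\end{equation}
Let $q^0$ be as in Lemma~\ref{lem:certificate}. Its first bound
and~\eqref{eq:center} give $a\ip{q^0}b\le7n'$. Its second bound gives
$\ip{q^0}{\bar r_\theta}\le E$ for both signs. For $\theta=-1$, this
implies $\ip{q^0}{\bar h}\le2\ip{q^0}b+2E$. As
$\bar r_++\bar r_-=-8a(b+\bar h)$, we conclude that
\[
 -\ip{q^0}{\bar r_\theta}\le E+8a\ip{q^0}{b+\bar h}\le E+169n'.
\]
The third bound of Lemma~\ref{lem:certificate} and~\eqref{eq:center} now
give $\ip q{\bar r_\theta}\le2a\ip qb+174n'$. Hence
\[
 |\ip q{b-\bar h}|\le6a\ip q{b+\bar h}+174n'.
\]
Applying~\eqref{eq:rearrange} and removing the padding
proves~\eqref{eq:invariant}, because $24a\le\gamma/2$.

The case $i=0$ and~\eqref{eq:heavy} give $B=350n'/\eta$. Since
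$\ell=O_c(\log n)$, this is the stated bound.
\end{proof}

\section{Lower bound}\label{sec:lower}
We prove both parts of Theorem~\ref{thm:lower} with one construction.
Claim~\ref{claim:privacy} is the fingerprinting argument
of~\cite{BUV14,BSU17}, combined with group privacy as in~\cite{SU16}.
Claim~\ref{claim:discrepancy} uses random signs as in~\cite{LM26}.

Let $\bar n\ge1$ and $D\ge1000$ be integers, and suppose that
$\delta\le\eps/D$. Put
\[
 t=\min\Bigl\{\frac D{1000},\frac14\log\frac\eps\delta\Bigr\},\qquad
 W=\Bigl\lfloor\frac t\eps\Bigr\rfloor,\qquad
 k=\Bigl\lfloor\frac{\sqrt{D/t}}{30}\Bigr\rfloor,\qquad
 d=\Bigl\lfloor\frac1{(50\gamma)^2}\Bigr\rfloor.
\]
All four numbers are at least one, and $M\coloneqq kW=\Omega(\sqrt{Dt}/\eps)$.

A random \emph{block} is the following histogram on $\{\pm1\}^D$. Draw
$p$ uniformly from $[-1,1]^D$, draw $z^1,\ldots,z^k$ independently from
the product distribution with mean $p$, and put weight $W$ on each
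$z^i$. The block has mass $M$ and mean $\bar z=k^{-1}\sum_iz^i$.

\begin{claim}\label{claim:privacy}
If $f\in[-1,1]^D$ is an $(\eps,\delta)$-differentially private function
of a random block, then $\E\norm{f-\bar z}_1\ge D/6$.
\end{claim}
\begin{proof}
Fix $j$ and let $G(p_j)=\E[f_j\mid p_j]$. Differentiating the product
distribution gives
$(1-p_j^2)G'(p_j)=\E[f_j\sum_i(z^i_j-p_j)\mid p_j]$. Integration by
parts then gives
\[
 \E\Bigl[f_j\sum_i(z^i_j-p_j)\Bigr]=2\,\E[p_jf_j]
 \ge\frac23-2\,\E|f_j-\bar z_j|.
\]
With $S_i=\ip f{z^i-p}$, it therefore suffices to prove
$\sum_i\E S_i\le D/3$.

If $f$ were computed after deleting the weight of $z^i$, it would be
independent of $z^i$ given $p$. Hoeffding's inequality would then bound
$\Pr[S_i>s]$ by $e^{-s^2/(2D)}$. Group privacy over $W$ steps, applied
for fixed $p,z^1,\ldots,z^k$, shows that
\[
 \Pr[S_i>s]\le e^{t-s^2/(2D)}+e^t\delta/\eps
 \le e^{t-s^2/(2D)}+D^{-3/4}\qquad(s\ge0).
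\]
Since $S_i\le2D$, integration gives
$\E S_i\le\sqrt{2Dt}+1.3\sqrt D+2D^{1/4}\le5\sqrt{Dt}$. The choice of
$k$ yields $\sum_i\E S_i\le D/6$.
\end{proof}

Take the universe $[\bar n]\times[d]\times\{\pm1\}^D$. Let $x$ contain
an independent random block for each pair $(i,l)\in[\bar n]\times[d]$,
so that its mass is $m=\bar ndM$. Let $\mathcal S\subseteq\{\pm1\}^d$ be
a four-wise independent sample space of size at most
$8d^2$~\cite{ABI86}. Our queries are
\[
 q_{\xi,s,j}(i,l,z)\coloneqq\frac{1-\xi_is_lz_j}2,\qquad
 \xi\in\{\pm1\}^{\bar n},\quad s\in\mathcal S,\quad j\in[D].
\]
For an output $y$, put $\Delta_{ilj}=\sum_z(y-x)_{i,l,z}\,z_j$.

These queries are cuts. View $(i,l,z)$ as an edge between a left vertex
$i$ and a right vertex $(l,z)$, and give these vertices the signs
$\xi_i$ and $s_lz_j$. Then $q_{\xi,s,j}$ indicates the edges whose
endpoints have different signs.

\begin{claim}\label{claim:discrepancy}
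If $y$ satisfies~\eqref{eq:goal} for these queries, then every $j$
satisfies
\[
 \sum_{i,l}|\Delta_{ilj}|\le\sqrt{3d}\,(\gamma m+2B).
\]
The same holds if $y$ is a graph, not necessarily bipartite, that
satisfies~\eqref{eq:goal} for the corresponding cuts.
\end{claim}
\begin{proof}
Since $q_{\xi,s,j}+q_{-\xi,s,j}$ equals one on the support of $x$,
\[
 \sum_i\xi_i\sum_ls_l\Delta_{ilj}
 =\ip{q_{-\xi,s,j}-q_{\xi,s,j}}{y-x}\le\gamma m+2B.
\]
In the graph case, edges within either side cancel in this difference.
Maximizing over $\xi$ gives
$\sum_i|\sum_ls_l\Delta_{ilj}|\le\gamma m+2B$. For uniform
$s\in\mathcal S$, the sum $S=\sum_ls_l\Delta_{ilj}$ satisfies
$\E S^4\le3(\E S^2)^2$. H\"older's inequality and Cauchy--Schwarz give
$\E|S|\ge\sqrt{\E S^2/3}\ge\sum_l|\Delta_{ilj}|/\sqrt{3d}$. Summing over
$i$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Estimate the mean of block $(i,l)$ by $M^{-1}\sum_zy_{i,l,z}\,z$, with
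each coordinate clipped to $[-1,1]$. The other blocks are independent of
this one and can be treated as internal randomness, so
Claim~\ref{claim:privacy} applies. The error in coordinate $j$ is at
most $\min\{2,|\Delta_{ilj}|/M\}$. Average over $i,l,j$, and use
Claim~\ref{claim:discrepancy} when the output is accurate. This gives
\[
 \frac16\le\sqrt{3d}\Bigl(\gamma+\frac{2B}m\Bigr)+\frac2{25}.
\]
As $\gamma\sqrt d\le1/50$, we obtain
\begin{equation}\label{eq:lower}
 B\ge\frac m{70\sqrt d}=\Omega\Bigl(\frac{\bar n}{\eps\gamma}
 \sqrt{D\min\{D,\log(\eps/\delta)\}}\Bigr).
\end{equation}

For part~(a), take $\bar n=\lfloor n/2\rfloor$ and
$D=\lfloor\kappa\log n\rfloor$. The right side has $d2^D\le n/2$
vertices. Leave the remaining vertices isolated in the input, and merge
them into one fixed right vertex in the output. This postprocessing
preserves~\eqref{eq:goal} for all cuts of the smaller graph.

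For part~(b), take $\bar n=\lfloor\frac12\log_2K\rfloor$ and
$D=\lfloor\frac12\log_2N\rfloor$. The hypotheses ensure that the
universe has size $\bar nd2^D\le N$ and that there are at most
$2^{\bar n}\cdot8d^2D\le K$ queries. Extend the queries by zero to any
unused elements.

In both parts, $\delta\le\eps/D$, and~\eqref{eq:lower} is the claimed
bound.
\end{proof}

The upper and lower bounds agree up to constant factors throughout their
common parameter range. For cuts, this determines the optimal error for
all $0\le\delta\le\eps/\log n$. Our polynomial-time cut algorithm covers
only $\delta\ge n^{-O(1)}$; for smaller $\delta$, the matching upper
bound given here is the exponential-time application of
Theorem~\ref{thm:main}.

\paragraph{AI Disclosure.}
This manuscript was produced by an AI system. Its proofs have not been
machine-checked.

\appendix
\section{Implementation}\label{sec:impl}
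We work in a real-arithmetic model. Arithmetic, comparisons, floors,
exponentials, logarithms, and uniform and Gaussian samples have unit
cost. We do not analyze bit complexity.

\subsection{The number of events}
The intensities in Algorithm~\ref{alg:fit} can be exponentially large,
but the expected number of events is polynomial. By
Lemma~\ref{lem:usage}, every oracle argument $r=\omega_u\odot r_\theta$
satisfies $\norm{r}_\infty\le U\coloneqq\norm{v}_\infty+2H^2$.

Events with $F(r)\le1$ have total intensity at most $6H$, so their
expected number is at most $6Ht_*$. If $F(r)>1$, then convexity,
$F(0)=0$, and~\ref{o:mean} give
\[
 1<\ip{\nabla F(r)}r\le2U\,\E\sum_{e\text{ active}}\min\{g_e,1\}.
\]
Such an event raises the total usage by at least $1/(2U)$ in
expectation. The total usage never exceeds $NT$, so the expected number
of these events is at most $2UNT$. Since $\E\norm{V}_\infty\le1$, the
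expected number of all events is polynomial in $N$, $1/\gamma$, and
$1/\beta$.

\subsection{Sampling an event}
For the exponential oracle, $\ip q{\omega_u\odot r_\theta}$ is a
piecewise linear function of $u$ with at most $N+1$ pieces. On each
piece, the integral of the intensity and its inverse have closed forms.
The waiting time and the mark can therefore be sampled exactly in time
polynomial in $N$ and $K$. This completes the running-time claim of
Theorem~\ref{thm:main}.

For cuts, all of $H$, $t_*$, $\norm{r_\theta}_1$, and $\norm{w}_1$ are
polynomially bounded in $n$ on every execution.
Equation~\eqref{eq:stationary} with $X'$ equal to the identity matrix
gives $\tr X(r)^{-1}\le n+\norm{r}_1$. Thus all covariances are
polynomially well conditioned. The objective is also $n^{-2}$-strongly
concave. Interior-point methods~\cite{NN94} therefore compute $\Phi(r)$
and $X(r)$ to error $\iota$ in time polynomial in $n$ and
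$\log(1/\iota)$.

The function $u\mapsto F(\omega_u\odot r_\theta)$ is
$H\norm{r_\theta}_1$-Lipschitz. Approximate values on a polynomial grid
thus give a piecewise constant upper bound on the intensity that is
tight within a constant factor. We draw proposals at this larger
intensity and accept each with probability equal to the ratio of the two
intensities. With exact oracle values, this simulates the process
exactly, using polynomially many proposals in expectation.

With values accurate to $\iota$, the acceptance probability and the
Gaussian law of each proposal change by at most $\iota\poly(n)$, the
latter in total variation by Pinsker's inequality. We stop and return
zero after a sufficiently large polynomial number of proposals, and we
take $\iota$ to be a sufficiently small inverse polynomial. The output
is then within total variation $\min\{\delta,\beta\}/10$ of the ideal
output. Its additive privacy parameter is at most
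$\delta/4+(1+e^\eps)\delta/10\le\delta$, and its failure probability is
at most $\beta/2+\beta/10\le\beta$. This completes the proof of
Theorem~\ref{thm:cuts}.

\end{document}
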